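# Second-Order Capacity Region of the Gaussian MAC with Action-Dependent State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dikstein, Permuter and Shamai found the capacity region of a Gaussian multiple-access channel (MAC) with a common and a private message, in which one encoder acts on the state and then observes it noncausally. We determine how closely codes of length $n$ can approach this region, under average error probability and power constraints that hold for every message and state sequence. We prove lower and upper bounds on the optimal error probability that agree up to $O(\log n)$ nats in the message lengths and $O(1/n)$ in probability. They yield the exact second-order region at every point of the outer boundary with positive private rate. On the curved part of the boundary, this region is strictly larger than the usual bivariate normal approximation. For the point-to-point channel we obtain the dispersion, which can be almost twice the largest dispersion of a real additive white Gaussian noise (AWGN) channel, and the exact error exponent on an interval of rates below capacity.

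## I. Introduction

A transmitter that can influence the state of its channel spends power twice: once before the state is formed, and once after seeing it. The capacity region describes the value of these two inputs when the blocklength is unlimited. A system with a delay constraint must back off from that region, and the size of the back-off is a separate question.

In this paper we answer that question for the Gaussian Action-MAC of Dikstein, Permuter and Shamai [1]. An uninformed encoder sends a common message. An informed encoder, which also holds a private message, chooses an action sequence, observes the resulting state sequence, and then chooses its channel input.

Coding with noncausal state information goes back to Gel'fand and Pinsker [2] and, for Gaussian channels, to Costa [3]. Somekh-Baruch, Shamai and Verdú [4] added an uninformed cooperating encoder, and Weissman [5] introduced actions. The model of [1] contains both extensions. Its Gaussian solution also settled Weissman's point-to-point Gaussian problem, which, as [1] reports, Choudhuri and Mitra solved independently.

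The $\sqrt n$ term of the optimal message length for the AWGN channel is due to Hayashi [6] and Polyanskiy, Poor and Verdú [7]. The closest results to ours treat two degenerate cases of the Action-MAC. Scarlett [8] proved that Costa's channel has the AWGN dispersion. Scarlett and Tan [9] found the second-order region of the Gaussian MAC with degraded message sets and no state. For general Gel'fand–Pinsker channels there are second-order achievability bounds [8], [10], [11] and bounds on the error exponent [12], [13]. The converse for Costa's channel reveals the state to the decoder. For the Action-MAC, that step in general already changes the capacity region.

We show that the optimal error probability of the Gaussian Action-MAC is governed by a decision problem in five real coordinates. Solving it asymptotically gives the second-order region wherever the private rate is positive. The state and the noise enter the answer differently. The informed encoder sees the fluctuation of the state in time to trade one rate constraint against the other, but it cannot do so for the noise. The same two coding bounds give the point-to-point error exponent near capacity.

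Several ideas are borrowed. Moving the input parameters by $O(n^{-1/2})$ along a curved boundary comes from [9]. Letting this perturbation depend on the observed sequence is due to Li and Li [11], whose Wyner–Ziv achievability bound has the same shape as our formula (6). Here that shape comes with a matching converse. State-dependent bin sizes and penalized decoding follow [12] and [8]. Tuning the dirty-paper scaling to the error exponent follows Liu, Moulin and Koetter [14]. Our converse combines the change of measure of [7] with the outer bound of [1, Sec. VI].

Section II defines the problem and Section III states the results. Sections IV and V prove the finite-blocklength bounds. Section VI evaluates them to second order, Section VII treats the point-to-point channel, and Section VIII concludes.

## II. Notation and Problem Definition

Logarithms are natural, and bold letters denote vectors in $\mathbb R^n$. Vector inequalities are componentwise, and a scalar added to a vector is added to each entry. The distribution functions of $\mathcal N(0,1)$ and $\mathcal N(0,\Sigma)$ are $\Phi$ and $\Phi_\Sigma$. The letter $K$ denotes constants that do not depend on $n$, the message sizes or the code.

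The channel is
$$\mathbf S=\mathbf A+\mathbf W,\qquad \mathbf Y=\mathbf X_1+\mathbf X_2+\mathbf S+\mathbf Z,$$
where $\mathbf W\sim\mathcal N(0,QI)$ and $\mathbf Z\sim\mathcal N(0,NI)$ are independent of each other and of the messages. Throughout, $P_1,P_2,Q,N>0$ and $P_A\ge0$.

**Definition 1.** An $(n,M_1,M_2)$ code consists of measurable encoders $\mathbf X_1(m_1)$, $\mathbf A(m_1,m_2)$ and $\mathbf X_2(m_1,m_2,\mathbf S)$, and a decoder $g(\mathbf Y)$. Here $m_j\in\{1,\dots,M_j\}$. For all arguments, the encoders satisfy
$$\|\mathbf X_1\|^2\le nP_1,\qquad\|\mathbf A\|^2\le nP_A,\qquad\|\mathbf X_2\|^2\le nP_2 .$$
The messages are uniform and independent. The infimum of the average error probability over such codes is $\epsilon^*(n,M_1,M_2)$.

We write the capacity region in Gram–Schmidt coordinates. For $\eta\in\mathbb R^5$ with $\eta_5>0$, put
$$T_j=\sum_{i\ge j}\eta_i^2,\qquad f_i(\eta)=\frac12\log\frac{T_iT_4}{T_3T_5}\quad(i=1,2),\qquad f=(f_1,f_2).\tag{1}$$
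Define
$$\mathcal A=\{(c+a_1,a_2,0,0,0):\ 0\le c\le\sqrt{P_1},\ a_2\ge0,\ a_1^2+a_2^2\le P_A\},$$
$$\mathcal B=\{b\in\mathbb R^5:\ b_5=0,\ \|b\|^2\le P_2\},$$
$$\bar\omega=(0,0,\sqrt Q,0,0),\qquad\bar\zeta=(0,0,0,0,\sqrt N),\qquad\mathcal H=\mathcal A+\mathcal B+\bar\omega+\bar\zeta .$$
The capacity region of [1] is
$$\mathcal C=\{(R_1,R_2)\ge0:\ (R_1+R_2,R_2)\le f(\eta)\text{ for some }\eta\in\mathcal H\}.\tag{2}$$

To see the correspondence, take independent standard normals $E_1,\dots,E_5$ and set
$$X_1=cE_1,\quad A=a_1E_1+a_2E_2,\quad W=\sqrt QE_3,\quad X_2=\sum_jb_jE_j,\quad Z=\sqrt NE_5 .$$
Then $Y=\sum_j\eta_jE_j$. For $c,a_2>0$, the functions $f_1$ and $f_2$ are $I(X_1,A;Y)$ and $I(A;Y|X_1)$, each increased by $I(X_2;Y|X_1,A,W)$. Formula (2), with a strong converse, also follows from Theorem 1 below and the law of large numbers.

## III. Second-Order Results for the Gaussian Action-MAC

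### A. Finite blocklength

Let $\omega=(\omega_1,\omega_2,\omega_3,0,0)$ and $\zeta=(\zeta_1,\dots,\zeta_5)$ have mutually independent entries
$$\omega_1,\omega_2\sim\mathcal N(0,\tfrac Qn),\quad\omega_3\sim\sqrt{\tfrac Qn\chi^2_{n-2}},\quad\zeta_1,\dots,\zeta_4\sim\mathcal N(0,\tfrac Nn),\quad\zeta_5\sim\sqrt{\tfrac Nn\chi^2_{n-4}}.\tag{3}$$
For $r\in\mathbb R^2$ define
$$\Pi_n(r)=\sup_{\alpha,\ b(\cdot)}\Pr\{f(\alpha+b(\omega)+\omega+\zeta)\ge r\}.\tag{4}$$
The supremum is over $\alpha\in\mathcal A$ and measurable rules $b(\omega)\in\mathcal B$. With message sizes $M_1,M_2$ we associate the vector of sum rate and private rate,
$$r=(r_1,r_2)=\tfrac1n(\log M_1M_2,\ \log M_2).$$

**Theorem 1.** There are constants $\kappa$ and $n_0$, depending only on the channel parameters, such that for all $n\ge n_0$ and all $M_1,M_2$,
$$\Pi_n\Big(r+\frac{\kappa\log n}n\Big)-\frac3n\ \le\ 1-\epsilon^*(n,M_1,M_2)\ \le\ \Pi_n\Big(r-\frac{\kappa\log n}n\Big)+\frac2n .$$

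### B. Second-order region

For $\mu\in[0,1]$ let $\nu=(\mu,1-\mu)^T$ and $F_\mu=\mu f_1+(1-\mu)f_2$. Since $f_1\ge f_2\ge0$, the maximum of $F_\mu$ over $\mathcal H$ equals the maximum of $\mu R_1+R_2$ over $\mathcal C$. On the convex set
$$\mathcal P=\{(x,s,v):\ s\ge0,\ s^2+v^2\le P_2,\ 0\le x\le\sqrt{P_A}+s\}$$
define
$$\eta(x,s,v)=\Big(\sqrt{P_1}+x,\ \sqrt{(\sqrt{P_A}+s)^2-x^2},\ \sqrt Q-v,\ \sqrt{P_2-s^2-v^2},\ \sqrt N\Big).$$

**Lemma 2.** The following hold for every $\mu\in[0,1]$.

(a) $F_\mu(\eta(x,s,v))$ is concave on $\mathcal P$ and has a unique maximizer. Let $\eta^\mu$ be the corresponding point, and let $J$ be the $2\times5$ Jacobian of $f$ at $\eta^\mu$.

(b) $\eta^\mu$ maximizes $F_\mu$ over $\mathcal H$. Any other maximizer $\eta$ satisfies $f(\eta)\le f(\eta^\mu)$. It can differ from $\eta^\mu$ only in the sign of $\eta_4$ and, if $\mu=0$, in the value of $\eta_1$.

(c) One can write $\eta^\mu=\alpha^*+b^*+\bar\omega+\bar\zeta$ with $\alpha^*\in\mathcal A$, $b^*\in\mathcal B$ and $\|b^*\|^2=P_2$. If $f_2(\eta^\mu)>0$, then $J$ has rank two, and there is $d\perp b^*$ with $d_5=0$ and $Jd=(1-\mu,-\mu)^T$.

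The proof is in the Appendix. Define
$$\Lambda_W=Q\,\mathrm{diag}(1,1,\tfrac12,0,0),\qquad\Lambda_Z=N\,\mathrm{diag}(1,1,1,1,\tfrac12),$$
$$V_W=\nu^TJ\Lambda_WJ^T\nu,\qquad\Sigma=J\Lambda_ZJ^T,\qquad V_\mu=V_W+\nu^T\Sigma\nu .\tag{5}$$
With $\xi\sim\mathcal N(0,1)$, let
$$G_\mu(z)=\sup_{u:\ \nu^Tu=z}\Phi_\Sigma(u),\qquad\Psi_\mu(\ell)=\mathbb E\,G_\mu\big(\sqrt{V_W}\,\xi-\ell\big).\tag{6}$$

**Theorem 3.** Let $\mu\in[0,1]$, let $(R_1,R_2)$ maximize $\mu R_1+R_2$ over $\mathcal C$, and assume $R_2>0$. If
$$\log M_j=nR_j+\sqrt nL_j+o(\sqrt n),\qquad j=1,2,$$
then
$$\lim_{n\to\infty}\epsilon^*(n,M_1,M_2)=1-\Psi_\mu(\mu L_1+L_2).$$

The theorem covers every point of the outer boundary with $R_2>0$. Indeed, $\mathcal C$ is convex and contains $(R_1+R_2,0)$, so a supporting line at such a point has slope in $[-1,0]$.

The function $G_\mu$ is Lipschitz and increases strictly from 0 to 1. For error probability $\epsilon\in(0,1)$, the second-order region is therefore the half-plane
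$$\mu L_1+L_2\le\Psi_\mu^{-1}(1-\epsilon),$$
with the additional condition $L_1\ge0$ when $R_1=0$.

For $\mu\in\{0,1\}$, one coordinate of $u$ in (6) is free, and $\Psi_\mu(\ell)=\Phi(-\ell/\sqrt{V_\mu})$. The curved part of the boundary behaves differently.

**Corollary 4.** In Theorem 3 assume $0<\mu<1$. For every $\ell$,
$$\Psi_\mu(\ell)>\sup_{u:\ \nu^Tu=-\ell}\Phi_{\Sigma+J\Lambda_WJ^T}(u).\tag{7}$$
Moreover, $V_\mu^+=V_W+\big(\mu\sqrt{\Sigma_{11}}+(1-\mu)\sqrt{\Sigma_{22}}\big)^2$ is strictly larger than $V_\mu$, and
$$\Phi\Big(\ell\big/\sqrt{V_\mu^+}\Big)\le1-\Psi_\mu(\ell)\le2\,\Phi\Big(\ell\big/\sqrt{V_\mu^+}\Big).\tag{8}$$

The right side of (7) is the bivariate normal approximation in the form of [9]. It is obtained by letting the coefficients $b$ depend on $n$ but not on $\omega$. Thus adapting these coefficients to the state gives a gain of order $\sqrt n$ nats.

### C. The point-to-point channel

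When $M_1=1$, the decoder can subtract $\mathbf X_1$, and the model becomes the Gaussian channel of [5]. Its capacity is $C=f_2(\eta^0)$. Let $\mathsf V(x)=\frac{x(x+2)}{2(x+1)^2}$ be the AWGN dispersion.

**Corollary 5.** For $\epsilon\in(0,1)$, the largest $M$ with $\epsilon^*(n,1,M)\le\epsilon$ satisfies
$$\log M=nC+\sqrt{nV_0}\,\Phi^{-1}(\epsilon)+o(\sqrt n).$$
If in addition $P_A(P_2+N)^2\le P_2Q(P_A+Q)$, then
$$C=\tfrac12\log\Big(1+\frac{P_A}Q\Big)+\tfrac12\log\Big(1+\frac{P_2}N\Big),\qquad V_0=\mathsf V\Big(\frac{P_A}Q\Big)+\mathsf V\Big(\frac{P_2}N\Big).\tag{9}$$

The capacity in (9) is known from [4] and [1]. The dispersion in (9) can be arbitrarily close to 1, whereas $\mathsf V<\frac12$. For example, $(P_A,Q,P_2,N)=(12,4,3,1)$ gives $V_0=15/16$. The AWGN channel of equal capacity has dispersion $255/512$.

For vectors $\omega=(\omega_1,\omega_2,\omega_3,0,0)$ and $\zeta\in\mathbb R^5$ with $\omega_3,\zeta_5>0$, put
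$$I_W(\omega)=\frac12\Big(\frac{\|\omega\|^2}Q-1-\log\frac{\omega_3^2}Q\Big),\qquad I_Z(\zeta)=\frac12\Big(\frac{\|\zeta\|^2}N-1-\log\frac{\zeta_5^2}N\Big).$$
These functions are nonnegative, continuous and have compact sublevel sets. Define
$$E(R)=\max_{\alpha\in\mathcal A}\ \min_\omega\ \max_{b\in\mathcal B}\ \min_\zeta\ \Big\{I_W(\omega)+I_Z(\zeta)+\big[f_2(\alpha+b+\omega+\zeta)-R\big]^+\Big\}.\tag{10}$$

**Theorem 6.** For every $R\in(0,C)$,
$$\liminf_{n\to\infty}-\tfrac1n\log\epsilon^*(n,1,\lceil e^{nR}\rceil)\ge E(R).$$
There is $R_0<C$ such that, for $R\in(R_0,C)$, the limit exists and equals $E(R)$.

### D. Special cases

*Case 1: Costa's channel.* Take $P_A=0$ and $M_1=1$. Then (9) gives $V_0=\mathsf V(P_2/N)$, in agreement with [8].

*Case 2: No actions.* For $P_A=0$, Theorem 3 and Corollary 4 apply to the Gaussian MAC of [4].

*Case 3: A common message only.* For $M_2=1$, only the sum $\mathbf X_1+\mathbf A$ matters. Corollary 5 applies with $\sqrt{P_A}$ replaced by $\sqrt{P_1}+\sqrt{P_A}$.

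## IV. Proof of Achievability

The code consists of directions only. The informed encoder chooses the amplitudes of its input after seeing the state, and the decoder does not need to learn them.

For $t\in\mathbb R$ define
$$h_t(\eta)=(\eta_3-t\eta_4)^2+(1+t^2)\eta_5^2,\qquad f_i^t(\eta)=\tfrac12\log\frac{T_i}{h_t(\eta)}\quad(i=1,2).$$
Completing the square gives
$$h_t(\eta)=\frac{T_3T_5}{T_4}+T_4\big(t-t^*(\eta)\big)^2,\qquad t^*(\eta)=\frac{\eta_3\eta_4}{T_4}.\tag{11}$$
Hence $f_i=\max_tf_i^t$. In this section and the next, $\mathcal K$ is a fixed compact set of pairs $(\omega,\zeta)$ with $\omega_3,\zeta_5>0$. We also write $\mathcal K$ for the event $\{(\omega,\zeta)\in\mathcal K\}$.

**Lemma 7.** Fix $\mathcal K$ and $t_0<\infty$. Let $\alpha\in\mathcal A$, and let $b=b(\omega)\in\mathcal B$ and $t=t(\omega)\in[-t_0,t_0]$ be measurable. Put $\eta=\alpha+b+\omega+\zeta$. For $n\ge6$,
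$$\epsilon^*(n,M_1,M_2)\le\Pr\{\mathcal K^c\}+e^{-n^2}+\mathbb E\Big[1_{\mathcal K}\min\Big\{1,\ Kn^5\sum_{i=1}^2e^{n(r_i-f_i^t(\eta))}\Big\}\Big].$$
The constant $K$ does not depend on $\alpha$ or on the rules $b$ and $t$.

*Proof.* Write $\alpha=(c+a_1,a_2,0,0,0)$ as in the definition of $\mathcal A$. Let $k(t)=\lceil3n^3(1+t^2)^{n/2}\rceil$.

*Code construction.* Draw the following unit vectors uniformly, each layer conditionally independently given the earlier layers:

- $\mathbf e_1(m_1)$ in $\mathbb R^n$;
- $\mathbf e_2(m_1,m_2)$ orthogonal to $\mathbf e_1(m_1)$;
- $\mathbf u(m_1,m_2,k)$, for $1\le k\le k(t_0)$, orthogonal to both.

*Encoding.* Send $\mathbf X_1=\sqrt n\,c\,\mathbf e_1$ and $\mathbf A=\sqrt n(a_1\mathbf e_1+a_2\mathbf e_2)$. The informed encoder computes $\mathbf W=\mathbf S-\mathbf A$ and writes
$$\mathbf W=\sqrt n(\omega_1\mathbf e_1+\omega_2\mathbf e_2+\omega_3\mathbf e_3),$$
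where $\omega_3>0$ and $\mathbf e_3$ is a unit vector orthogonal to $\mathbf e_1,\mathbf e_2$.

Let $\tau_k$ be the cotangent of the angle between $\mathbf u(m_1,m_2,k)$ and $\mathbf e_3$. The encoder selects the first $k\le k(t)$ with $|\tau_k-t|\le1/n$. If there is none, it takes $k=1$ and we count an error. The selected vector has the form
$$\mathbf u=\frac{\tau\mathbf e_3+\mathbf e_4}{\sqrt{1+\tau^2}},$$
where $\tau=\tau_k$ and $\mathbf e_4$ is a unit vector orthogonal to $\mathbf e_1,\mathbf e_2,\mathbf e_3$. The encoder sends $\mathbf X_2=\sqrt n\sum_{j\le4}b_j\mathbf e_j$. On the null set where this construction is undefined, it sends zero. All power constraints hold.

Write $\mathbf Z=\sqrt n\sum_{j\le5}\zeta_j\mathbf e_j$, with $\zeta_5>0$ and $\mathbf e_5$ a fifth orthonormal vector. By rotational invariance, $(\omega,\zeta)$ has the law (3). Also $\mathbf Y=\sqrt n\sum_j\eta_j\mathbf e_j$.

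*Decoding.* Let $\Delta(m_1,m_2,k)$ be the distance from $\mathbf Y/\sqrt n$ to the span of the three codewords indexed by $(m_1,m_2,k)$. The decoder minimizes the score $k\Delta^{n-3}$ and outputs the corresponding message pair.

*Analysis of the probability of error.* The angle between $\mathbf e_3$ and a uniform unit vector in an $(n-2)$-dimensional space containing $\mathbf e_3$ has density at least $\pi^{-1}\sin^{n-4}\phi$. Thus $\tau_k$ has density at least $\pi^{-1}(1+\tau^2)^{-n/2}$. Since $\log(1+\tau^2)$ is 1-Lipschitz, each $k$ is acceptable with probability at least
$$\frac{2}{\pi\sqrt e\,n}(1+t^2)^{-n/2}\ge\frac1{3n}(1+t^2)^{-n/2}.$$
The search therefore fails with probability at most $e^{-n^2}$.

Suppose that the search succeeds and that $\mathcal K$ occurs. For the transmitted triple,
$$\Delta^2=T_3-\frac{(\tau\eta_3+\eta_4)^2}{1+\tau^2}=\frac{h_\tau(\eta)}{1+\tau^2}.\tag{12}$$
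The logarithm of (12) is bounded and Lipschitz in $\tau$, uniformly on $\mathcal K$ and for $|\tau|\le t_0+1$. Since $|\tau-t|\le1/n$ and $k\le k(t)$, the transmitted score $\Gamma$ satisfies
$$\Gamma\le Kn^3h_t(\eta)^{n/2}.\tag{13}$$

Condition on the transmitted messages, all their codewords, $\mathbf W$ and $\mathbf Z$. Consider a competing triple $(m_1',m_2',k')$ at distance $\Delta'$.

- If $m_1'\ne m_1$, its codewords span a uniform three-dimensional subspace. Hence $\Delta'^2/T_1$ has the $\mathrm{Beta}(\frac{n-3}2,\frac32)$ law.
- If $m_1'=m_1$ and $m_2'\ne m_2$, its last two codewords span a uniform plane in $\mathbf e_1^\perp$. Hence $\Delta'^2/T_2$ has the $\mathrm{Beta}(\frac{n-3}2,1)$ law.

Both distribution functions are at most $\sqrt n\,x^{(n-3)/2}$ at every $x\ge0$. So a competitor of type $i\in\{1,2\}$ has score at most $\Gamma$ with probability at most
$$\frac{\sqrt n\,\Gamma}{k'\,T_i^{(n-3)/2}}.$$
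There are at most $e^{nr_i}$ message pairs of type $i$, and $\sum_{k'\le k(t_0)}1/k'\le Kn$. The union bound and (13) give the stated bound on average over the codebook, and hence for some codebook. ∎

*Proof of the first inequality of Theorem 1.* By Gaussian concentration, for a suitable $K$ the event
$$\mathcal T=\big\{\|\omega-\bar\omega\|+\|\zeta-\bar\zeta\|\le K\sqrt{(\log n)/n}\big\}$$
has probability at least $1-1/n$. For large $n$, it is contained in a fixed compact neighborhood $\mathcal K$ of $(\bar\omega,\bar\zeta)$.

Given $\alpha$ and $b(\cdot)$, choose $t=t^*(\alpha+b+\bar\omega+\bar\zeta)$, which is bounded. On $\mathcal T$ we have $|t-t^*(\eta)|\le K\sqrt{(\log n)/n}$. Hence (11) gives
$$f_i^t(\eta)\ge f_i(\eta)-\frac{K\log n}n .$$
If also $f(\eta)\ge r+\kappa(\log n)/n$, with $\kappa$ large enough, the minimum in Lemma 7 is at most $1/n$. Thus
$$\epsilon^*\le1-\Pr\Big\{f(\eta)\ge r+\frac{\kappa\log n}n\Big\}+\frac3n .$$
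Optimizing over $\alpha$ and $b(\cdot)$ completes the proof. ∎

## V. Proof of Converse

Take any code with $n\ge6$. Apply Gram–Schmidt to $\mathbf X_1,\mathbf A,\mathbf W,\mathbf X_2,\mathbf Z$, in this order, to obtain $\mathbf e_1,\dots,\mathbf e_5$. When a residual vanishes, choose the next unit vector by a fixed measurable rule from the earlier ones.

Then $\mathbf e_1$ depends only on $m_1$, and $\mathbf e_2$ only on $m=(m_1,m_2)$. The vectors $\mathbf e_3,\mathbf e_4$ depend only on $(m,\mathbf W)$. Let $\alpha,b,\omega,\zeta,\eta$ be the coordinates of $\mathbf X_1+\mathbf A$, $\mathbf X_2$, $\mathbf W$, $\mathbf Z$, $\mathbf Y$, each divided by $\sqrt n$. Then
$$\alpha\in\mathcal A,\qquad b\in\mathcal B,\qquad\eta=\alpha+b+\omega+\zeta .$$

For later use we allow other noise laws. Call a law *admissible* if the messages are uniform and the following two conditions hold:

- given $m$, the vector $\mathbf W$ is Gaussian, with mean in $\mathrm{span}(\mathbf e_1,\mathbf e_2)$ and covariance a positive multiple of $I$;
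- given $(m,\mathbf W)$, the vector $\mathbf Z$ is Gaussian, with mean in $\mathrm{span}(\mathbf e_1,\dots,\mathbf e_4)$ and covariance a positive multiple of $I$.

The true law is admissible.

**Lemma 8.** Fix $\mathcal K$. There is $K$ such that, for every code, every admissible law and every $\delta>0$,
$$\Pr\big\{g(\mathbf Y)=m,\ \mathcal K,\ f_i(\eta)<r_i-\delta\text{ for some }i\big\}\le Kn^6e^{-n\delta}.$$

*Proof.* The distance of $\mathbf W$ from its conditional mean is at least $\sqrt n\,\omega_3$. That of $\mathbf Z$ is at least $\sqrt n\,\zeta_5=\sqrt{nT_5}$. Maximizing each Gaussian density over its variance gives
$$p(\mathbf w,\mathbf y|m)\le(2\pi e)^{-n}(\omega_3^2T_5)^{-n/2}.\tag{14}$$

For $\theta=(\theta_0,\dots,\theta_3,\sigma,\sigma')$, consider a density that generates the output first and the interference afterwards:
$$q_\theta(\mathbf w,\mathbf y|m)=\mathcal N(\mathbf y;\sqrt n\,\theta_0\mathbf e_1,\sigma I)\ \mathcal N\big(\mathbf w;\sqrt n(\theta_1\mathbf e_1+\theta_2\mathbf e_2)+\theta_3\mathbf y,\ \sigma'I\big).$$
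For $i=1$ take $(\theta_0,\sigma)=(0,T_1)$. For $i=2$ take $(\theta_0,\sigma)=(\eta_1,T_2)$. In both cases take the least-squares values
$$\theta_3=\frac{\omega_3\eta_3}{T_3},\qquad\theta_j=\omega_j-\theta_3\eta_j\quad(j=1,2),\qquad\sigma'=\frac{\omega_3^2T_4}{T_3}.$$
These choices give
$$q_\theta=(2\pi e)^{-n}\big(T_i\,\omega_3^2\,T_4/T_3\big)^{-n/2}.$$
By (14), $p\le e^{nf_i(\eta)}q_\theta$.

On $\mathcal K$, the chosen parameters lie in a fixed box on which $\sigma,\sigma'$ are bounded away from zero. There $\frac1n\log q_\theta$ is uniformly Lipschitz in $\theta$. Rounding $\theta$ to a grid of mesh $1/n$ therefore costs only a constant factor. We obtain fixed sets $\Theta_1,\Theta_2$, each of size at most $Kn^6$, with $\theta_0=0$ throughout $\Theta_1$, such that
$$p\le Ke^{nf_i(\eta)}\sum_{\theta\in\Theta_i}q_\theta\qquad\text{on }\mathcal K.\tag{15}$$
Consequently,
$$\begin{aligned}
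\Pr\{g(\mathbf Y)=m,\ \mathcal K,\ f_i(\eta)<r_i-\delta\}
&\overset{(a)}\le Ke^{n(r_i-\delta)}\sum_{\theta\in\Theta_i}\frac1{M_1M_2}\sum_m\int_{g(\mathbf y)=m}q_\theta\,d\mathbf w\,d\mathbf y\\
&\overset{(b)}\le K|\Theta_i|e^{-n\delta}.
\end{aligned}$$
Step (a) uses (15). For (b), the $\mathbf y$-marginal of $q_\theta$ depends on the messages only through $m_1$, so under it the decoder succeeds with probability at most $1/M_2=e^{-nr_2}$. If $\theta_0=0$, that marginal does not depend on the messages at all, and the bound is $e^{-nr_1}$. Summing over $i$ proves the lemma. ∎

*Proof of the second inequality of Theorem 1.* Apply Lemma 8 to the true law, with $\mathcal K\supseteq\mathcal T$, $\delta=\kappa(\log n)/n$ and $\kappa\ge8$. For large $n$, the success probability of the code is at most
$$\Pr\{f(\eta)\ge r-\delta\}+\frac2n .$$
Condition on $m$ and $\mathbf e_3$. By rotational invariance, $(\omega,\zeta)$ still has the law (3). The vector $\alpha$ is now fixed. The vector $\mathbf W$, and hence $b$, is a measurable function of $\omega$. So the conditional probability is at most $\Pi_n(r-\delta)$. ∎

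## VI. The Second-Order Region

In this section we prove Theorem 3 and Corollary 4. Put
$$r^*=(R_1+R_2,R_2)^T,\qquad l=(L_1+L_2,L_2)^T,\qquad\ell=\nu^Tl=\mu L_1+L_2 .$$
By Theorem 1, it suffices to show that $\Pi_n(r^{(n)})\to\Psi_\mu(\ell)$ whenever $\sqrt n(r^{(n)}-r^*)\to l$.

By (2), $r^*\le f(\eta)$ for some $\eta\in\mathcal H$, and this $\eta$ must maximize $F_\mu$. Lemma 2(b) gives
$$r^*\le f(\eta^\mu),\qquad\nu^Tr^*=\max_{\mathcal H}F_\mu.\tag{16}$$
In particular $f_2(\eta^\mu)\ge R_2>0$. Hence Lemma 2(c) applies, and $\Sigma$ is nonsingular.

Let $\tilde\omega=\sqrt n(\omega-\bar\omega)$ and $\tilde\zeta=\sqrt n(\zeta-\bar\zeta)$. They converge in law to $\omega_\infty\sim\mathcal N(0,\Lambda_W)$ and $\zeta_\infty\sim\mathcal N(0,\Lambda_Z)$. By Skorokhod's representation, we may assume that $\tilde\omega\to\omega_\infty$ almost surely.

### A. Converse part

Define the upper semicontinuous function
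$$H_n(w)=\max_{\eta\in\mathcal H}\Pr\big\{f\big(\eta+n^{-1/2}(w+\tilde\zeta)\big)\ge r^{(n)}\big\},\qquad w\in\mathbb R^3\times\{0\}^2 .$$
Then $\Pi_n(r^{(n)})\le\mathbb EH_n(\tilde\omega)$. We claim that $w_n\to w$ implies
$$\limsup_nH_n(w_n)\le G_\mu(z),\qquad z=\nu^TJw-\ell.\tag{17}$$

Pass to a subsequence that attains the limit superior and along which the maximizers $\eta^{(n)}$ converge to some $\eta'$. If $\eta'$ does not maximize $F_\mu$, the probability tends to zero by (16).

Otherwise, Lemma 2(b) shows that the Jacobian $J'$ at $\eta'$ equals $J$ up to the sign of its fourth column. When $\mu=0$, this is true of the second row, which is the only row we use in that case. The sign affects neither $J'w$ nor the law of $J'\zeta_\infty$. Taylor expansion gives
$$\sqrt n\Big(f\big(\eta^{(n)}+n^{-1/2}(w_n+\tilde\zeta)\big)-r^{(n)}\Big)=u^{(n)}+J'\tilde\zeta+o_P(1),$$
where
$$u^{(n)}=\sqrt n\big(f(\eta^{(n)})-r^*\big)+J'w-l .$$
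By (16), $\nu^Tu^{(n)}\le z$.

If $\mu\in\{0,1\}$, keep only the coordinate of weight one. The limiting probability is at most $\Phi(z/\sqrt{\nu^T\Sigma\nu})=G_\mu(z)$.

If $0<\mu<1$, pass to a further subsequence. Either a coordinate of $u^{(n)}$ tends to $-\infty$, and the probability tends to zero, or $u^{(n)}$ converges to some $u$ with $\nu^Tu\le z$. In the second case the limit is $\Phi_\Sigma(u)\le G_\mu(z)$.

This proves (17). Since $\nu^TJ\omega_\infty\sim\mathcal N(0,V_W)$, the reverse Fatou lemma gives $\limsup_n\Pi_n(r^{(n)})\le\Psi_\mu(\ell)$.

### B. Direct part

Take $\alpha^*,b^*,d$ from Lemma 2(c), and enumerate the rationals as $\vartheta_1,\vartheta_2,\dots$. Since $d\perp b^*$,
$$b^{(n,j)}=\sqrt{P_2}\,\frac{b^*+n^{-1/2}\vartheta_jd}{\|b^*+n^{-1/2}\vartheta_jd\|}=b^*+n^{-1/2}\vartheta_jd+O(1/n),$$
and this vector lies in $\mathcal B$.

Fix $k$. In (4), use $\alpha^*$ and the rule that selects, among $b^{(n,1)},\dots,b^{(n,k)}$, the first vector with the largest conditional success probability given $\omega$. Suppose $w_n\to w$. By (16) and Taylor expansion, the success probability of $b^{(n,j)}$ given $\tilde\omega=w_n$ has limit inferior at least $\Phi_\Sigma(Jw-l+\vartheta_jJd)$. Fatou's lemma yields
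$$\liminf_n\Pi_n(r^{(n)})\ge\mathbb E\max_{j\le k}\Phi_\Sigma(J\omega_\infty-l+\vartheta_jJd).$$
Since $Jd=(1-\mu,-\mu)^T$, the arguments on the right, as $j$ ranges over all positive integers, are dense in the line $\{u:\nu^Tu=\nu^TJ\omega_\infty-\ell\}$. Letting $k\to\infty$ gives $\Psi_\mu(\ell)$. This proves Theorem 3. ∎

### C. Proof of Corollary 4

For $0<\mu<1$, a bivariate distribution function tends to zero at both ends of the line $\nu^Tu=-\ell$. So the supremum in (7) is attained at some $u^0$, and it equals $\mathbb E\Phi_\Sigma(u^0+J\omega_\infty)$. For every $w$,
$$\Phi_\Sigma(u^0+Jw)\le G_\mu(\nu^TJw-\ell).\tag{18}$$
The first column of $J$ is $(\eta_1/T_1,0)^T$, with $\eta_1>0$. Take $w=(w_1,0,0,0,0)$ and let $w_1\to\infty$. The right side of (18) tends to one, while the left side stays below $\Phi(u_2^0/\sqrt{\Sigma_{22}})<1$. By continuity, (18) is strict on a nonempty open subset of the support of $\omega_\infty$. Taking expectations proves (7).

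Let $\bar\sigma=\mu\sqrt{\Sigma_{11}}+(1-\mu)\sqrt{\Sigma_{22}}$. On the line $\nu^Tu=z$, at least one of the two ratios $u_i/\sqrt{\Sigma_{ii}}$ is at most $z/\bar\sigma$. At one point of the line, both equal $z/\bar\sigma$. With the union bound, this gives
$$\Phi(-z/\bar\sigma)\le1-G_\mu(z)\le2\,\Phi(-z/\bar\sigma).$$
Averaging over $z=\sqrt{V_W}\xi-\ell$ proves (8). Finally, $\bar\sigma^2>\nu^T\Sigma\nu$ because $\Sigma$ is nonsingular. ∎

## VII. The Action-Dependent Point-to-Point Channel

### A. Dispersion

The expansion in Corollary 5 follows from Theorem 3 at $(R_1,R_2)=(0,C)$, with $\mu=0$.

To prove (9), put
$$B=P_2+N,\qquad\beta=\frac B{P_A+Q},\qquad\gamma=1-\frac{\beta P_A}Q,$$
and consider $(x,s,v)=(0,\ \beta\sqrt{P_A},\ \beta P_A/\sqrt Q)$. The hypothesis of (9) says exactly that $s^2+v^2\le P_2$. At this point,
$$T_2=(1+\beta)(P_A+Q),\qquad T_3=(1+\beta)\gamma Q,\qquad T_4=\gamma B .$$
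Substitution gives $\lambda:=1/T_2-1/T_3+1/T_4=1/B$ and
$$\nabla f_2=\frac1B\Big(0,\ s,\ -v,\ \eta_4,\ -\frac{P_2}{\sqrt N}\Big).$$
The derivatives of $f_2(\eta(x,s,v))$ with respect to $x,s,v$ are therefore
$$-x/T_2=0,\qquad\partial_2f_2-\lambda s=0,\qquad-\partial_3f_2-\lambda v=0 .$$
By Lemma 2(a), this point is $\eta^0$. The value of $C$ follows from (1). Since $s^2+v^2+\eta_4^2=P_2$, formula (5) gives
$$V_0=\frac{Q(s^2+v^2/2)}{B^2}+\frac{NP_2+P_2^2/2}{B^2}=\mathsf V(P_A/Q)+\mathsf V(P_2/N).\qquad∎$$

### B. Error exponent: direct part

Choosing $\omega=\bar\omega$ and $\zeta=\bar\zeta$ in (10) shows that $E(R)\le C-R$. Take
$$\mathcal K=\{I_W\le C\}\times\{I_Z\le C\}.$$
Choose $t_0$ so that $|t^*(\alpha+b+\omega+\zeta)|\le t_0$ for all $\alpha\in\mathcal A$, $b\in\mathcal B$ and $(\omega,\zeta)\in\mathcal K$.

By Cramér's theorem, $\Pr\{\mathcal K^c\}\le e^{-nC+o(n)}$. By Stirling's formula, the density of (3) on $\mathcal K$ is at most a polynomial in $n$ times $e^{-n(I_W+I_Z)}$.

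Apply Lemma 7 with $M_1=1$. Then $r_1=r_2$ and $f_1^t\ge f_2^t$, so the term $i=2$ dominates. By uniform continuity, piecewise constant rules $b(\omega)$ and $t(\omega)$ come arbitrarily close to the exponent
$$\max_\alpha\ \min_{I_W(\omega)\le C}\ \max_b\ \max_{|t|\le t_0}\ \min_{I_Z(\zeta)\le C}\ \big\{I_W+I_Z+[f_2^t(\eta)-R]^+\big\},\tag{19}$$
which is also at most $C-R$.

The encoder must choose $t$ before the noise is known. We show that this costs nothing. Fix $y=\alpha+b+\omega$, and use $(\eta_1,\dots,\eta_4,T_2)$ as coordinates in place of $\zeta$. Then
$$I_Z=\frac{(\eta_1-y_1)^2+T_2+\sum_{j=2}^4(y_j^2-2y_j\eta_j)}{2N}-\frac12-\frac12\log\frac{T_2-\eta_2^2-\eta_3^2-\eta_4^2}N$$
is convex. In particular, $\{I_Z\le C\}$ is compact and convex in these coordinates. By (12),
$$f_2^t=-\frac12\log(1+t^2)-\frac12\log\Big(1-\frac{\eta_2^2+(t\eta_3+\eta_4)^2/(1+t^2)}{T_2}\Big).$$
This is also convex, because a nonnegative quadratic form divided by $T_2$ is convex and $-\log(1-x)$ is convex and increasing. By (11), the objective in (19) is quasi-concave in $t$.

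Sion's theorem [15] states that max–min equals min–max for a continuous function on a product of compact convex sets that is quasi-concave in the maximizing variable and quasi-convex in the other. We may therefore exchange the two innermost operations in (19). Since $\max_tf_2^t=f_2$, the exponent (19) is at least $E(R)$.

### C. Error exponent: converse

We use Haroutunian's change-of-measure argument, as applied to channels with states in [13].

The derivative
$$\partial_5f_2=\eta_5\Big(\frac1{T_2}-\frac1{T_3}+\frac1{T_4}-\frac1{T_5}\Big)$$
is nonpositive, and it vanishes only where $f_2=0$. By compactness, there is $c_0>0$ such that $\partial_5f_2\le-c_0$ at every $\eta=\alpha+b+\omega+\zeta$ with $(\omega,\zeta)\in\mathcal K$ and $f_2(\eta)\ge C/2$. Choose $c_1\in(0,C/2)$ so that $I_Z\le c_1$ implies $|\partial_5I_Z|<c_0$. Put $R_0=C-c_1$, and let $R\in(R_0,C)$.

For each $\alpha$, let $\omega^\circ$ attain the outer minimum in (10). For each $b$, let $\zeta^\circ$ then attain the inner minimum. We have
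$$I_W(\omega^\circ)+I_Z(\zeta^\circ)\le E(R)\le C-R<c_1 .$$
Moreover, $f_2(\alpha+b+\omega^\circ+\zeta^\circ)\le R$. Otherwise the objective would have a negative derivative in $\zeta_5$ at its minimizer.

Increase $\zeta_5^\circ$ by a small $\varepsilon>0$. This raises $I_Z$ by at most $K\varepsilon$ and makes
$$f_2\le\max\{C/2,\ R-c_0\varepsilon\}=:R-3\delta,\qquad\delta>0 .$$
Round $b$ to a fine finite net before selecting $\zeta^\circ$. The selection is then measurable, and $f_2\le R-2\delta$ still holds.

Given any code with $M_1=1$ and $M_2=\lceil e^{nR}\rceil$, define an admissible law $P'$ by
$$\mathbf W\sim\mathcal N\Big(\sqrt n\sum_{j\le2}\omega_j^\circ\mathbf e_j,\ (\omega_3^\circ)^2I\Big),\qquad\mathbf Z\sim\mathcal N\Big(\sqrt n\sum_{j\le4}\zeta_j^\circ\mathbf e_j,\ (\zeta_5^\circ)^2I\Big).$$
Here $\omega^\circ$ is selected from the code's $\alpha$, and $\zeta^\circ$ from its $(\alpha,b)$. If $P$ is the true law, the chain rule gives
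$$D(P'\|P)=n\,\mathbb E'\big[I_W(\omega^\circ)+I_Z(\zeta^\circ)\big]\le n\big(E(R)+K\varepsilon\big).$$

Under $P'$, the difference $(\omega,\zeta)-(\omega^\circ,\zeta^\circ)$ tends to zero in probability, uniformly over codes. So with probability tending to one, $\mathcal K$ occurs and $f_2(\eta)<R-\delta$. Lemma 8 now gives $P'(\text{error})\to1$. By data processing,
$$D(P'\|P)\ge P'(\text{error})\log\frac1{P(\text{error})}-\log2 .$$
Hence $\limsup_n-\frac1n\log\epsilon^*\le E(R)+K\varepsilon$. Letting $\varepsilon\to0$ proves Theorem 6. ∎

## VIII. Conclusions

The two rate expressions of the Gaussian Action-MAC, evaluated at the Gram–Schmidt coordinates of the received vector, determine the optimal message lengths up to logarithmic terms. This gives the second-order region at all outer boundary points with positive private rate. On the curved part of the boundary, the informed encoder gains order $\sqrt n$ nats by adapting its amplitudes to the state, and Theorem 3 shows that no code gains more. For a single message, the same bounds give the dispersion and the error exponent near capacity.

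We have not determined the coefficient of $\log n$, the point-to-point exponent at low rates, or the exponent for two messages. In the last problem, one value of $t$ must serve two error events, so the minimax argument of Section VII does not apply directly.

## Appendix: Proof of Lemma 2

*(a)* At $\eta(x,s,v)$ we have $T_5=N$ and
$$\begin{aligned}
T_4&=N+P_2-s^2-v^2,\\
T_3&=N+P_2+Q-s^2-2\sqrt Qv,\\
T_2&=N+P_2+Q+P_A+2\sqrt{P_A}s-2\sqrt Qv-x^2,\\
T_1&=N+P_2+Q+P_A+P_1+2\sqrt{P_A}s-2\sqrt Qv+2\sqrt{P_1}x .
\end{aligned}$$
These functions are positive and concave on $\mathcal P$. So is $T_4/T_3=1-(\sqrt Q-v)^2/T_3$, since the square of an affine function divided by a positive concave function is convex. Hence $F_\mu$ is concave.

No maximizer has $v=\sqrt Q$. At such a point,
$$\partial_vF_\mu=-\sqrt Q\Big(\frac\mu{T_1}+\frac{1-\mu}{T_2}\Big)<0,$$
and $v$ can be decreased within $\mathcal P$.

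Consider a segment of maximizers. Along it, each of $\log T_1$, $\log T_2$ and $\log(T_4/T_3)$ that has positive weight in $F_\mu$ is affine. A positive concave function with an affine logarithm is constant. Thus $T_4=\rho T_3$ along the segment, for a constant $\rho<1$. The quadratic part of $T_4-\rho T_3$ is $-(1-\rho)s^2-v^2$, which is negative definite, so $s$ and $v$ are constant. Since $T_1$ or $T_2$ is constant, $x$ is constant too.

*(b)* The point $\eta(x,s,v)$ lies in $\mathcal H$. To see this, take $c=\sqrt{P_1}$, $b_3=-v$ and $b_4=\eta_4$. Take $(a_1,a_2)$ and $(b_1,b_2)$ in the direction of $(x,\eta_2)$, with lengths $\sqrt{P_A}$ and $s$. Then $\|b\|^2=P_2$.

Conversely, given $\eta\in\mathcal H$, set
$$v=-b_3,\qquad s=\sqrt{P_2-b_3^2-b_4^2},\qquad z=(a_1+b_1,\ a_2+b_2).$$
Then $\|z\|\le\sqrt{P_A}+s$. Put $x=\sqrt{(\sqrt{P_A}+s)^2-z_2^2}$, so that $|z_1|\le x$. We obtain
$$\eta(x,s,v)=(\sqrt{P_1}+x,\ |\eta_2|,\ \eta_3,\ |\eta_4|,\ \eta_5),\qquad|\eta_1|=|c+z_1|\le\sqrt{P_1}+x .$$
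Hence $f(\eta)\le f(\eta(x,s,v))$, and $\eta^\mu$ is a maximizer over $\mathcal H$.

Now suppose that $\eta$ is a maximizer, so that $\eta(x,s,v)=\eta^\mu$. If $\mu>0$, then $|\eta_1|=\sqrt{P_1}+x$. This forces $c=\sqrt{P_1}$ and $z_1=x$, so $\eta_1=\eta_1^\mu$. If $\mu=0$, then $x=0$, because $F_0$ decreases in $x$. In both cases $\|z\|=\sqrt{P_A}+s$.

It remains to show that $\eta_2\ge0$. If $P_A>0$, equality in the triangle inequality makes $z$ a positive multiple of $(a_1,a_2)$, so $\eta_2=z_2\ge0$. If $P_A=0$, then $\eta_2=b_2=0$. Otherwise, moving the power $b_2^2$ to the fourth coordinate would leave $T_1$, $T_2$ and $\eta_3\ne0$ unchanged, and would increase $T_4/T_3=T_4/(T_4+\eta_3^2)$.

*(c)* The decomposition of $\eta^\mu$ was constructed in (b). Let $g_1,g_2$ be the gradients of $f_1,f_2$ at $\eta^\mu$ in the first four coordinates.

If $\eta_2\ne0$, then $\partial_2f_2=\eta_2/T_2\ne0$. If $\eta_2=0$, then $f_2>0$ forces $\eta_4\ne0$, and $\partial_4f_2=\eta_4/T_4\ne0$. Thus $g_2\ne0$. Since $\partial_1f_1=\eta_1/T_1>0$ and $\partial_1f_2=0$, the vectors $g_1$ and $g_2$ are linearly independent.

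Hence $J$ has rank two, and some $d\perp b^*$ with $d_5=0$ satisfies $Jd\ne0$. Because $b^*$ maximizes $F_\mu(\alpha^*+b+\bar\omega+\bar\zeta)$ on the sphere $\|b\|^2=P_2$ in $\mathcal B$, we have $\nu^TJd=0$. Rescaling $d$ gives $Jd=(1-\mu,-\mu)^T$. ∎
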